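# Risk-Sensitive Q-Learning: Sharp Convergence Conditions and Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-sensitive Q-learning weights positive and negative temporal differences by $1-\kappa$ and $1+\kappa$. Mihatsch and Neuneier proved that it converges for fixed $\kappa\in(-1,1)$ and square-summable stepsizes. Their theorem gives no rate, and they left open whether $\kappa$ may change during learning.

We prove convergence for a changing risk parameter, including the worst-case limit $\kappa\to1$, under conditions that are also necessary for monotone schedules. We then determine the speed of learning. With $H=1/(1-\gamma)$, the unmodified algorithm needs $\tilde\Theta\big(H^4/((1-|\kappa|)\varepsilon^2)\big)$ updates per state-action pair to reach accuracy $\varepsilon$, and no deterministic stepsize sequence does better. Finally, we give a model-free algorithm that finds an $\varepsilon$-optimal policy from $\tilde O\big(H^3/((1-|\kappa|)\varepsilon^2)\big)$ samples per pair for all $\varepsilon\le\sqrt H$. We show that this is minimax optimal up to logarithms, jointly in all parameters.

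**Keywords:** reinforcement learning, risk-sensitive control, temporal differences, expectiles, sample complexity

## 1. Introduction

A learning agent can be made cautious by letting it react more strongly to disappointments than to pleasant surprises. Mihatsch and Neuneier (2002) built a theory of control on this idea. One parameter $\kappa$ moves their criterion from the expected return ($\kappa=0$) to the worst-case return ($\kappa\to1$). Their main theorem says that the associated Q-learning algorithm converges with probability one. They predicted that learning slows down as $|\kappa|$ grows, suggested changing $\kappa$ during learning, and posed the convergence of that procedure as an open problem.

Later work has taken two directions. The first enlarges the class of criteria. Shen et al. (2014) extended the convergence theorem to any fixed transformation of the temporal differences with slopes bounded away from zero and infinity, under the same stepsize conditions. Huang and Haskell (2021) obtained rates for a different algorithm, with an inner loop that estimates the risk. The original criterion, now called the *dynamic expectile*, remains in use (Luo & Delage, 2026). It differs from the expectile of the total return, studied by Patel et al. (2026).

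The second direction counts samples. Model-based bounds are known for iterated CVaR (Deng, Khan, & Zou, 2025), optimized certainty equivalents (Mortensen & Talebi, 2026) and entropic risk (Bahrami, Mortensen, & Talebi, 2026). Model-free bounds are known for exponential utility (Naskar et al., 2026) and for total-variation robustness, where Jiao and Li (2026) come within one horizon factor of the minimax rate. These results concern other criteria. For the algorithm of Mihatsch and Neuneier, we know of no published rate better than the one supplied by general contraction arguments, which is cubic in $1/(1-|\kappa|)$.

Our proofs build on several known ideas. Trapping the iterates in shrinking boxes goes back to Tsitsiklis (1994). Our Lemma 2 plays the role of the total-variance bound of Azar, Munos, and Kappen (2013), whose hard instance we also adapt. Li et al. (2024) identified overestimation as the obstacle for ordinary Q-learning. Our algorithm uses the monotone iterates of Sidford et al. (2018), the short steps of Jin et al. (2024), and multilevel differences (Giles, 2008; Zhou, Xu, & Gu, 2018). What is new is that we bound the noise of a transformed temporal difference by its own drift, with constants independent of $\kappa$, and that we construct control variates which keep this property.

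Sections 2 and 3 review risk-neutral and risk-sensitive Q-learning. Section 4 treats changing risk parameters, Section 5 the speed of the original algorithm, and Section 6 the new algorithm. Section 7 lists open questions, and the proofs are collected in the appendix. Our contributions are:

1. a convergence theorem for changing risk parameters with any limit in $[-1,1]$, together with a converse;
2. upper and lower bounds on the learning time of the original algorithm that match up to logarithms; and
3. a model-free algorithm with minimax optimal sample complexity, together with the matching lower bound.

## 2. Classical risk-neutral learning

Consider a Markov decision problem (MDP) with finitely many states $i$, finitely many actions $u\in U(i)$, transition probabilities $p_{ij}(u)$, rewards $g_{ij}(u)$ and discount factor $\gamma\in[0,1)$. After an affine change of units, $g_{ij}(u)\in[0,1]$. Put $H=1/(1-\gamma)$.

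We write $x=(i,u)$ for a state-action pair and $n$ for the number of pairs. A *table* $Q$ assigns a real number to each pair. Inequalities between tables hold entrywise, and $\|\cdot\|$ is the maximum norm. The temporal difference of $Q$ at $x$, for successor $j$, is

$$d_x(Q,j)=g_{ij}(u)+\gamma\max_{v\in U(j)}Q(j,v)-Q(x).$$

Expectation over $j\sim p_{i\cdot}(u)$ is denoted by $E_x$. A *simulator* returns an independent successor of any requested pair. The symbol $O$ hides absolute constants, and a tilde also hides logarithms.

The following risk-neutral results serve as benchmarks.

1. Q-learning converges if the stepsizes of each pair have infinite sum and finite sum of squares (Tsitsiklis, 1994). In stochastic approximation with bounded noise, decay at rate $o(1/\log t)$ is a classical substitute for the second condition (Benaïm, 1999).
2. Q-learning with constant or rescaled linear stepsizes needs $\tilde\Theta(H^4/\varepsilon^2)$ updates per pair (Li et al., 2024).
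3. The minimax sample complexity with a simulator is $\tilde\Theta(nH^3/\varepsilon^2)$ (Azar et al., 2013). Model-free methods attain it for $\varepsilon\le1$ (Sidford et al., 2018; Wainwright, 2019) and for $\varepsilon\le\sqrt H$ (Jin et al., 2024). See arXiv:2612.20059 for more recent risk-neutral work.

Our subject is the case $\kappa\neq0$, where the return is no longer an expectation.

## 3. Risk-sensitive learning with a fixed risk parameter

For $\kappa\in(-1,1)$ let

$$\mathcal X^\kappa(z)=z-\kappa|z|,\qquad w=1-|\kappa|,\qquad \bar w=1+|\kappa|.$$

The two slopes of $\mathcal X^\kappa$ are $w$ and $\bar w\le2$. We use the following results of Mihatsch and Neuneier (2002, Theorems 1, 4 and 6).

1. The value $J^\pi_\kappa$ of a stationary policy $\pi$ is the unique solution of
$$E_{(i,\pi(i))}\,\mathcal X^\kappa\big(g_{ij}(\pi(i))+\gamma J(j)-J(i)\big)=0\quad\text{for all } i.$$
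2. The optimal table $Q^*_\kappa$ is the unique solution of
$$E_x\,\mathcal X^\kappa(d_x(Q,j))=0\quad\text{for all }x.\tag{1}$$
3. The optimal value $J^*_\kappa=\max_\pi J^\pi_\kappa$ satisfies $J^*_\kappa(i)=\max_uQ^*_\kappa(i,u)$.

Equation (1) says that $Q^*_\kappa(x)$ is the expectile of level $(1-\kappa)/2$ of the one-step target (Newey & Powell, 1987). Evaluating (1) at a largest and at a smallest entry gives $0\le Q^*_\kappa\le H$.

At the endpoints, let $Q_1^*$ solve $\min_j d_x(Q,j)=0$ and let $Q^*_{-1}$ solve $\max_jd_x(Q,j)=0$, with $j$ ranging over the successors of positive probability. These are the worst-case table (Heger, 1994) and the best-case table. Each is the fixed point of a $\gamma$-contraction.

We study the iteration

$$Q_{t+1}(x)=Q_t(x)+\sigma_t(x)\,\mathcal X^{\kappa_t}\big(d_x(Q_t,j_t(x))\big).\tag{2}$$

The stepsizes $\sigma_t(x)\ge0$ and the parameter $\kappa_t\in(-1,1)$ may depend on the history before step $t$. A pair is *updated* if $\sigma_t(x)>0$, and then $j_t(x)$ has conditional law $p_{i\cdot}(u)$ given that history.

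This covers learning along a trajectory under any exploration rule, and it covers TD(0) when each state has one action. It also covers the *synchronous* case, in which all pairs are updated in each round, with a common stepsize and independent successors.

Theorem 8 of Mihatsch and Neuneier gives $Q_t\to Q_\kappa^*$ when $\kappa_t\equiv\kappa$, $\sum_t\sigma_t(x)=\infty$ and $\sum_t\sigma_t(x)^2<\infty$. Its proof uses a contraction with modulus $1-\Theta(w/H)$, which has two drawbacks.

1. The contraction disappears as $|\kappa|\to1$.
2. General finite-time bounds for contractions scale as the squared noise over the cubed contraction gap (e.g., Qu & Wierman, 2020). Here this gives $\tilde O(H^5/(w^3\varepsilon^2))$ rounds, which we will show is too large by a factor $H/w^2$.

We therefore argue through monotonicity instead.

## 4. Learning with a changing risk parameter

Convergence is governed by the smaller of the two learning rates in (2),

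$$\alpha_t(x)=\sigma_t(x)(1-|\kappa_t|).$$

Let $\nu_t(x)$ count the updates of $x$ up to and including step $t$, and write $z^\pm=\max(\pm z,0)$.

**Theorem 1** (*convergence*). *Let $\kappa\in[-1,1]$. Suppose that, with probability one, $\kappa_t\to\kappa$ and every pair $x$ satisfies $\sigma_t(x)\le1/2$ for all large $t$ and*

$$\sum_t\alpha_t(x)=\infty,\qquad \sum_t\left[\Big(\alpha_t(x)-\frac{c}{\log(2+\nu_t(x))}\Big)^+\right]^2<\infty\quad\text{for all }c>0.\tag{3}$$

*Then $Q_t\to Q^*_\kappa$ with probability one, from every initial table.*

The second condition in (3) holds if $\sum_t\alpha_t(x)^2<\infty$, so the theorem contains Theorems 7 and 8 of Mihatsch and Neuneier. The condition also holds if $\alpha_t(x)\log(2+\nu_t(x))\to0$. No rate is imposed on $\kappa_t-\kappa$ beyond (3). This answers the fourth question at the end of their paper. The same proof weakens the hypotheses of Shen et al. (2014); see Appendix A.2.

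For monotone schedules the conditions cannot be relaxed.

**Theorem 2** (*necessity*). *Consider the synchronous iteration with deterministic $\sigma_t\in(0,1/2]$ and $\kappa_t\to\kappa\in[-1,1]$. Suppose that $\alpha_t$ is nonincreasing. Then $Q_t\to Q_\kappa^*$ almost surely for every MDP and initial table if and only if*

$$\sum_t\alpha_t=\infty\qquad\text{and}\qquad\alpha_t\log t\to0.$$

For example, the constant stepsize $\sigma_t=1/2$ with $\kappa_t=1-(t+1)^{-1/2}$ learns the worst-case table from any initialization. The usual stepsize $\sigma_t=1/(t+2)$ with $\kappa_t=1-(t+1)^{-a}$ fails for every $a>0$.

## 5. The speed of risk-sensitive Q-learning

From now on $\kappa_t\equiv\kappa\in(-1,1)$.

**Theorem 3** (*learning time*). *Let $0<\varepsilon\le H$, $0<\delta<1$, $T\ge1$ and $0\le Q_0\le H$. Suppose that every update in (2) uses the same stepsize*

$$0<\sigma\le\frac{\varepsilon^2}{672\,H^3\log(2nT^2/\delta)}.$$

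*Then the following holds with probability at least $1-\delta$. If the first $T$ steps can be divided into $K=\lceil6H\log(2H/\varepsilon)\rceil$ consecutive intervals, each containing at least $4/(w\sigma)$ updates of every pair, then $\|Q_T-Q^*_\kappa\|\le\varepsilon$.*

The stepsize need not be tuned to $\kappa$, and the order of updates may be adaptive. With the largest permitted stepsize, the synchronous algorithm needs

$$\tilde O\left(\frac{H^4}{(1-|\kappa|)\,\varepsilon^2}\right)\tag{4}$$

rounds.

Now suppose instead that the visited pairs form an ergodic Markov chain with smallest stationary probability $\mu_{\min}$ and mixing time $t_{\rm mix}$. For an absolute constant $C$, any window of length $m\ge Ct_{\rm mix}\log(4n/\delta')/\mu_{\min}$ contains at least $m\mu_{\min}/2$ visits to every pair, with probability at least $1-\delta'$ (Li et al., 2022). Taking $\delta'=\delta/K$, a trajectory of length

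$$\tilde O\left(\frac{H^4}{w\,\mu_{\min}\varepsilon^2}+\frac{Ht_{\rm mix}}{\mu_{\min}}\right)$$

suffices. The mixing term does not grow with $|\kappa|$.

The next example shows where the factor $1/w$ comes from.

*Example 1.* Let $\kappa\ge0$. State 0 is absorbing and pays 0. In state 1, an action either stays and pays 1, or jumps to state 0 and pays 0. For $\kappa<0$, exchange the rewards 0 and 1 throughout. An action of *type* $r>0$ jumps with the probability $p=p(r)$ defined by

$$\bar w\,p=r(1-p)\,w/H.\tag{5}$$

Substitution in the defining equation shows that always taking this action has value $H/(1+r)$ for $\kappa\ge0$, and $rH/(1+r)$ for $\kappa<0$. Thus an event of probability about $w/H$ determines a constant fraction of the value.

With two such actions, the maximum in (2) turns noise into bias. No stepsize sequence removes this bias while still forgetting the initial table.

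**Theorem 4** (*sharpness*). *There is an absolute constant $c>0$ with the following property. Let $H\ge100$, $\kappa\in(-1,1)$ and $T\ge1$, and let $\sigma_0,\dots,\sigma_{T-1}\in[0,1/2]$ be deterministic. For some MDP with at most three pairs and some $0\le Q_0\le H$, the synchronous iteration satisfies*

$$E\|Q_T-Q_\kappa^*\|\ge c\min\left\{H,\ \frac{H^2}{\sqrt{(1-|\kappa|)T}}\right\}.$$

The iterates stay in $[0,H]$, so Theorem 3 with $\delta=\varepsilon/(2H)$ also bounds the expected error. Hence (4) is the exact worst-case order, up to logarithms, for all $\varepsilon<cH$.

## 6. A minimax optimal learning algorithm

We now remove a factor $H$, using a simulator but no estimate of the transition probabilities.

Call a table *safe* if $E_x\mathcal X^\kappa(d_x(Q,j))\ge0$ for all $x$. The zero table is safe. The algorithm raises an entry by a small amount whenever the data certify that the table stays safe. To make these tests cheap, it uses the temporal differences of older tables as control variates.

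There is one obstacle. An old temporal difference may lie on the steep side of $\mathcal X^\kappa$ while the current one lies on the flat side. It then contributes noise at slope $\bar w$ against a signal at slope $w$. We prevent this by shifting each old temporal difference towards the flat side, by an amount that increases with its level.

Let $\varsigma=1$ if $\kappa\ge0$ and $\varsigma=-1$ otherwise. Given $0<\varepsilon<H$ and $0<\delta<1$, put

$$R=\lceil\log_2(H/\varepsilon)\rceil,\qquad L=\log(72nHR/\delta).$$

Start from the zero table and run $R$ stages, with $\rho=H,H/2,H/4,\dots$. In a stage, let $h=\rho/(12H)$ and let $\Lambda$ be the integer with $9H\le2^\Lambda<18H$. For $\ell=0,\dots,\Lambda$ put

$$\eta_\ell=\frac1{4(\Lambda+1-\ell)^2},\qquad b_\ell=32\cdot4^\ell h+\frac{56H^2}{\rho}\mathbf 1_{\{\ell=\Lambda\}},$$

$$\lambda_\ell=\frac{\eta_\ell}{4b_\ell},\qquad N_\ell=\left\lceil\frac{2L}{\lambda_\ell\eta_\ell wh}\right\rceil .$$

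Call the input of the stage $Q_0$. For $k=0,\dots,2^\Lambda-1$, do the following at every pair $x$.

1. With $k_\ell=2^\ell\lfloor k/2^\ell\rfloor$, define these functions of the successor $j$:
$$z_\ell=d_x(Q_{k_\ell},j)-h+\varsigma(2^\ell-1)h,$$
$$W_\ell=\mathcal X^\kappa(z_\ell)-\mathcal X^\kappa(z_{\ell+1})\quad(\ell<\Lambda),\qquad W_\Lambda=\mathcal X^\kappa(z_\Lambda).$$
2. For each $\ell$ such that $2^\ell$ divides $k$, draw $N_\ell$ fresh successors $j_m$ of $x$ and set
$$\hat W_\ell=\frac1{N_\ell}\sum_{m=1}^{N_\ell}\big(W_\ell(j_m)-\lambda_\ell W_\ell(j_m)^2\big)-\frac{L}{\lambda_\ell N_\ell}.$$
For the other $\ell$, the function $W_\ell$ has not changed, and $\hat W_\ell$ is kept.
3. Set $Q_{k+1}(x)=Q_k(x)+h$ if $\sum_\ell\hat W_\ell\ge0$. Otherwise set $Q_{k+1}(x)=Q_k(x)$.

The stage returns $Q_{2^\Lambda}$. Only the current reference tables $Q_{k_\ell}$ and estimates $\hat W_\ell$ are stored, which is $O(n\log(2H))$ numbers. Each sample is used once.

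**Theorem 5** (*optimal learning*). *The algorithm draws*

$$O\left(\frac{nL}{1-|\kappa|}\Big(\frac{H^3}{\varepsilon^2}+H^2R\Big)\right)$$

*samples. With probability at least $1-\delta$, its final table $Q$ and any policy $\pi$ that is greedy for $Q$ satisfy*

$$Q^*_\kappa-\varepsilon\le Q\le Q^*_\kappa,\qquad J^\pi_\kappa\ge J^*_\kappa-\varepsilon.$$

For $\varepsilon\le\sqrt H$ the count is $\tilde O(nH^3/(w\varepsilon^2))$. Neither unlimited memory nor adaptive sampling can improve on this order.

**Theorem 6** (*minimax lower bound*). *Let $H\ge4$, $0<\varepsilon\le H/54$, $n\ge3$ and $\kappa\in(-1,1)$. Suppose that an algorithm with a simulator returns an $\varepsilon$-accurate table, with probability at least $3/4$, on every MDP with at most $n$ pairs. Then on some such MDP its expected number of samples is at least*

$$\frac{c\,nH^3}{(1-|\kappa|)\,\varepsilon^2},$$

*where $c>0$ is absolute. The same holds for algorithms that return an $\varepsilon$-optimal deterministic stationary policy.*

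## 7. Conclusion and future work

Risk sensitivity multiplies the worst-case sample complexity by $1/(1-|\kappa|)$. The original update rule already has this optimal dependence on $\kappa$. It loses one factor of the horizon, which shifted control variates recover. When the risk parameter changes, convergence is decided by the smaller of the two learning rates.

Three questions are not answered here.

1. Can a model-free method match Theorem 6 for $\varepsilon>\sqrt H$ and every $\kappa$?
2. What are the sharp model-free rates for transformations that are not positively homogeneous? Lemma 2 needs homogeneity.
3. Can stepsizes that depend on the data escape Theorem 4?

## Appendix

### A.1. Some preliminary lemmas

We use three elementary facts repeatedly.

*Monotonicity.* If $\sigma\le1/2$, then $q+\sigma\mathcal X^\kappa(y-q)$ is a convex combination of $q$ and $y$, and it is nondecreasing in both.

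*Reflection.* Replace $g$ by $1-g$, $Q$ by $H-Q$, each risk parameter by its negative, and the maximum over actions by a minimum. All temporal differences change sign. Equations (1) and (2) keep their form, and the two endpoint equations are exchanged. Appendices A.1–A.3 use only that the maximum over actions is monotone and commutes with increasing functions, which is also true of the minimum. For Theorems 1 and 3 it therefore suffices to bound $Q_t$ from below.

*Ville's inequality.* A nonnegative supermartingale starting at 1 ever reaches $e^a$ with probability at most $e^{-a}$.

**Lemma 1** (*comparison*). *Fix a table $B$, a number $h>0$, and a time interval $[t_0,t_1)$ on which all stepsizes are at most $1/2$. Put*

$$Y_t(x)=\sigma_t(x)\,\mathcal X^{\kappa_t}\big(d_x(B,j_t(x))+h\big).$$

*Suppose that for every $x$ the sum of $Y_t(x)$ is at least $-h$ over every subinterval, and at least $h$ over the whole interval. Then*

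$$Q_{t_0}\ge B-(4H+2)h\quad\Longrightarrow\quad Q_{t_1}\ge B-(4H+1)h.$$

**Proof:** Let $B'=B-4Hh$, so that $d_x(B',j)=d_x(B,j)+4h$. Put $y_t(x)=(B'(x)-Q_t(x))^+$. Then $y_{t_0}\le2h$.

If $y_t\le3h$ at all pairs, monotonicity gives

$$\begin{aligned}Q_{t+1}(x)&\ge B'(x)-y_t(x)+\sigma_t(x)\mathcal X^{\kappa_t}\big(d_x(B',j_t(x))-3h+y_t(x)\big)\\&\ge B'(x)-y_t(x)+Y_t(x).\end{aligned}$$

Hence $y_{t+1}\le(y_t-Y_t)^+$. As long as this recursion has held at all earlier steps,

$$y_t\le\max\Big\{2h-\sum_{r=t_0}^{t-1}Y_r,\ \max_{t_0<s\le t}\Big(-\sum_{r=s}^{t-1}Y_r\Big)\Big\}.$$

The right side is at most $3h$, so the induction continues. At $t=t_1$ it is at most $h$. □

The next lemma is the source of the linear dependence on $1/w$. It bends $Q_\kappa^*$ slightly, so that the resulting drift dominates the noise uniformly in $\kappa$.

**Lemma 2** (*drift and noise*). *Let $|\kappa|<1$ and $0<\theta\le1/(4H)$. Define $B=\varphi(Q_\kappa^*)$ entrywise, where $\varphi(q)=q-\theta q(2H-q)$. Then*

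$$0\le B\le Q_\kappa^*\le B+\theta H^2.$$

*Let $x$ be a pair and $h>0$. Let $z$ be a function of the successor with $z\ge d_x(B,\cdot)+h$ and $|z|\le2H$. Then $\mu=E_x\mathcal X^\kappa(z)$ satisfies*

$$\mu\ge E_x\big[\mathcal X^\kappa(z)-\mathcal X^\kappa(z-h)\big]\ge wh,\qquad E_x\big[\mathcal X^\kappa(z)^2\big]\le\frac{7\mu}{\theta}.\tag{6}$$

**Proof:** On $[0,H]$ the function $\varphi$ is convex, $1/2\le\varphi'\le1$, and $0\le\varphi(q)\le q\le\varphi(q)+\theta H^2$. This gives the bounds on $B$. For $g\in[0,1]$ and $v\in[0,H]$, convexity gives

$$\varphi(g+\gamma v)\le(1-\gamma)\varphi(gH)+\gamma\varphi(v)\le g+\gamma\varphi(v).$$

Put $q=Q^*_\kappa(x)$, $d=d_x(Q^*_\kappa,\cdot)$ and $D=\varphi'(q)d$. Since $\varphi$ commutes with the maximum over actions,

$$z-h\ge d_x(B,\cdot)\ge\varphi(q+d)-\varphi(q)=D+\theta d^2.$$

By (1) and positive homogeneity, $E_x\mathcal X^\kappa(D)=0$. Thus $E_x\mathcal X^\kappa(z-h)\ge0$, which proves the first part of (6).

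Let $\Delta=\mathcal X^\kappa(z)-\mathcal X^\kappa(D)$. Its mean is $\mu$. Since $|D|\le|d|\le H$, we have $0\le\Delta\le6H\le3/(2\theta)$.

Moreover $\theta d^2\le|d|/4\le|D|$, so $D$ and $D+\theta d^2$ lie on the same linear piece of $\mathcal X^\kappa$. If that piece has slope $\xi\le2$, then $\Delta\ge\xi\theta d^2$, and so $\mathcal X^\kappa(D)^2\le\xi^2d^2\le2\Delta/\theta$. Therefore

$$\mathcal X^\kappa(z)^2\le2\mathcal X^\kappa(D)^2+2\Delta^2\le7\Delta/\theta.$$

Taking expectations completes the proof. □

**Lemma 3** (*positive drift*). *Assume (3) almost surely. Fix a pair $x$ and a function $f$ of the successor with $E_xf=2m>0$. With probability one, for every $\eta>0$, all sufficiently large $s$ and all $t\ge s$,*

$$\sum_{r=s}^{t}\alpha_r(x)f(j_r(x))\ge-2\eta+m\sum_{r=s}^{t}\alpha_r(x).$$

**Proof:** It suffices to treat one rational $\eta$. We suppress $x$ and put $\xi_t=f(j_t)-2m$. Since $f-m$ is bounded with positive mean, there is $\lambda_0>0$ such that $E_xe^{-\lambda(f-m)}\le1$ for $0\le\lambda\le\lambda_0$. Set

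$$c=\lambda_0\eta/2,\qquad\beta_t=\min\{\alpha_t,\ c/\log(2+\nu_t)\}.$$

By (3), the conditional variances of the series $\sum_t(\alpha_t-\beta_t)\xi_t$ are summable. The series therefore converges almost surely.

Let $\tau_k$ be the time of the $k$-th update of $x$, and let $\lambda=\lambda_0\log(2+k)/c$. For $r\ge\tau_k$ we have $\lambda\beta_r\le\lambda_0$. Hence

$$\exp\Big(-\lambda\sum_{r=\tau_k}^{t}\beta_r(\xi_r+m)\Big)$$

is a supermartingale. The sum in the exponent ever falls below $-\eta$ with probability at most $e^{-\lambda\eta}=(2+k)^{-2}$. By the Borel–Cantelli lemma, this happens for only finitely many $k$.

The claim now follows by summing

$$\alpha_rf(j_r)\ge(\alpha_r-\beta_r)\xi_r+\beta_r(\xi_r+m)+m\alpha_r.\qquad□$$

**Lemma 4** (*cautious means*). *Let $\lambda,L>0$, and let $W^{(1)},\dots,W^{(N)}$ be independent copies of a variable $W$ with $|\lambda W|\le1/2$. Put*

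$$\hat W=\frac1N\sum_m\big(W^{(m)}-\lambda(W^{(m)})^2\big)-\frac L{\lambda N}.$$

*With probability at least $1-2e^{-L}$,*

$$EW-4\lambda EW^2-\frac{2L}{\lambda N}\le\hat W\le EW.$$

**Proof:** For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$ and $e^{-y+y^2}\le1-y+4y^2$. So $V=\lambda N\hat W+L$ satisfies

$$Ee^V\le e^{N\lambda EW},\qquad Ee^{-V}\le e^{-N\lambda EW+4N\lambda^2EW^2}.$$

Apply Markov's inequality to each bound. □

### A.2. Proof of Theorems 1 and 2 (convergence and necessity)

Take $B=Q^*_\kappa$. Fix a pair $x$ and $h>0$, and put $d=d_x(B,\cdot)$ and $z=d+h$. We claim that there is a function $f$ with $E_xf>0$ such that, for all large $t$ and all possible successors,

$$\mathcal X^{\kappa_t}(z)\ge(1-|\kappa_t|)f.$$

There are three cases.

1. If $|\kappa|<1$, the ratio $\mathcal X^{\kappa_t}(z)/(1-|\kappa_t|)$ tends to $\mathcal X^\kappa(z)/w\ge\mathcal X^\kappa(d)/w+h$. Take $f=\mathcal X^\kappa(d)/w+h/2$.
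2. If $\kappa=1$, then $z\ge h$, and the ratio eventually equals $z$. Take $f=h$.
3. If $\kappa=-1$, the ratio eventually equals $C_tz^+-z^-$ with $C_t\to\infty$. Since $\max d=0$, we have $E_xz^+>0$. Take $f=Cz^+-z^-$ with $C$ large.

By Lemma 3, the following is true almost surely. For every rational $h>0$ and every sufficiently large $t_0$, the hypotheses on $Y$ in Lemma 1 hold for all sufficiently large $t_1$.

Let $\Gamma=\limsup_t\max_x(B(x)-Q_t(x))$. We first show that $\Gamma<\infty$. Choose a time $t_0$ after which all stepsizes are at most $1/2$. Then choose $h$ so large that $Q_{t_0}\ge B-(4H+2)h$ and $d_x(B,j)+h\ge1$ for all $x,j$. Now $Y_t\ge\alpha_t$, so Lemma 1 applies for all large $t_1$ and bounds $\Gamma$.

If $\Gamma>0$, choose a rational $h$ with $(4H+1)h<\Gamma<(4H+2)h$. For large $t_0$ we have $Q_{t_0}\ge B-(4H+2)h$. Lemma 1 then gives $\Gamma\le(4H+1)h$, a contradiction. Hence $\Gamma\le0$, and reflection proves Theorem 1.

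*Remark.* Replace $\mathcal X^{\kappa_t}$ by a fixed strictly increasing Lipschitz function $\chi$ for which (1) has a solution, scaled to have Lipschitz constant at most 2. Then $\chi$ has a zero. The proof applies with $\alpha_t=\sigma_t$ and $f=\chi(d+h)$, because $f$ has positive mean and is positive everywhere for large $h$. Thus the theorem of Shen et al. (2014) needs neither square summability nor a lower bound on the slopes.

We turn to Theorem 2. Sufficiency is a special case of Theorem 1.

Suppose that $\sum_t\alpha_t<\infty$ and $\kappa>-1$. Take one state with one action and reward 1, and let $Q_0=0$. The error at time $t$ is

$$H\prod_{s<t}\big(1-\sigma_s(1-\kappa_s)/H\big).$$

All factors are positive, and $\sigma_s(1-\kappa_s)/\alpha_s$ is bounded. So the error has a positive limit. For $\kappa=-1$, use reward 0 and $Q_0=H$.

Suppose next that $\alpha_T\ge c/\log_2T$ for some $c>0$ and infinitely many $T$. Let one pair lead with equal probabilities to two absorbing states, paying 0 and 1 respectively. The absorbing states pay 0, and $Q_0=0$. The entry $q_t\in[0,1]$ of that pair is then driven by fair coin flips.

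Let $m=\lceil\frac12\log_2T\rceil$. For large $T$, the interval $[0,T)$ restricted to times after $T/2$ contains at least $T/(3m)$ disjoint blocks of length $m$. The probability that none of them consists only of ones is at most $\exp(-\sqrt T/(6m))$. The same holds for zeros. By Borel–Cantelli, blocks of both kinds occur for all large $T$.

When $\alpha_T\ge c/\log_2T$, a block of ones multiplies $1-q_t$ by at most $e^{-c/2}$, and a block of zeros multiplies $q_t$ by at most $e^{-c/2}$. A limit of $q_t$ would have to equal both 1 and 0. So $q_t$ almost surely has no limit. □

### A.3. Proof of Theorem 3 (learning time)

We may assume $K\le T$, since otherwise the statement is empty. Note that $\sigma\le1/2$. Let $B$ be the table of Lemma 2 with $\theta=\varepsilon/(4H^2)$, and put

$$h_k=\max\left\{\frac H{4H+2}\Big(\frac{4H+1}{4H+2}\Big)^k,\ \frac{\varepsilon}{12H}\right\}\le\frac14.$$

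Fix $x$ and $k<K$. The function $z=d_x(B,\cdot)+h_k$ satisfies the hypotheses of Lemma 2. With $\lambda=\theta/14$ we have $|\lambda\mathcal X^\kappa(z)|\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$, together with (6),

$$E_xe^{-\lambda\mathcal X^\kappa(z)}\le1-\lambda\mu+\frac{7\lambda^2\mu}\theta=1-\frac{\lambda\mu}2\le e^{-\lambda wh_k/2}.$$

Fix a starting time $s<T$. The process $\exp\big(-\lambda\sum(\mathcal X^\kappa(z)-wh_k/2)\big)$, with the sum taken over the updates of $x$ from time $s$ on, is a supermartingale.

By Ville's inequality, every interval that starts at $s$ satisfies

$$\sigma\sum\mathcal X^\kappa(z)\ge-h_k+\tfrac12M\sigma wh_k,\tag{7}$$

where $M$ is the number of updates of $x$ in it, except with probability at most

$$e^{-\lambda h_k/\sigma}\le\exp\Big(-\frac{\varepsilon^2}{672H^3\sigma}\Big)\le\frac{\delta}{2nT^2}.$$

So with probability at least $1-\delta/2$, inequality (7) holds for all $x$, $k$ and $s$. On this event, Lemma 1 applies with $h=h_k$ to every interval in $[0,T)$ that has $M\ge4/(w\sigma)$ for all pairs.

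We have $Q_0\ge B-(4H+2)h_0$ and $(4H+1)h_k\le(4H+2)h_{k+1}$. Applying Lemma 1 to the $K$ intervals in turn gives $Q_T\ge B-(4H+2)h_K$. Since $4H+2\le6H$,

$$(4H+2)h_K\le\max\{He^{-K/(6H)},\ \varepsilon/2\}=\varepsilon/2.$$

Thus $Q_T\ge Q^*_\kappa-3\varepsilon/4$. Reflection gives the upper bound, with a further failure probability of $\delta/2$. □

### A.4. Proof of Theorem 4 (sharpness)

Let $p=p(1)\le w/H$ be given by (5). Put $a_t=(1-p)w\sigma_t\le1/2$, so that $pH\sigma_t=a_t/\bar w$. We call the sum of $a_t$ over a set of times its *mass*.

If the total mass is less than $H/4$, take one state with one action. Use reward 1 and $Q_0=0$ for $\kappa\ge0$, and reward 0 and $Q_0=H$ for $\kappa<0$. The final error is $H\prod_t(1-w\sigma_t/H)\ge H/2$.

Now let the total mass be at least $H/4$. Take Example 1 with two actions of type 1, and start at $Q_0=Q_\kappa^*$. The entry of state 0 never moves.

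*Step 1: a comparison process.* Let $I_{t,u}$ indicate that action $u$ jumps in round $t$. Let $(g,y)=(1,0)$ for $\kappa\ge0$ and $(g,y)=(0,H)$ for $\kappa<0$. Define $q_0(u)=H/2$, $v_t=\max_uq_t(u)$ and

$$q_{t+1}(u)=q_t(u)+\sigma_t\Big[(1-I_{t,u})\,w\,(g+\gamma v_t-q_t(u))+I_{t,u}\,\bar w\,(y-q_t(u))\Big].$$

These numbers stay in $[0,H]$.

For $\kappa\ge0$ this recursion is exactly (2), since the temporal difference is nonnegative for staying and nonpositive for jumping. For $\kappa<0$ we have $\mathcal X^\kappa(z)=\max(wz,\bar wz)$, so monotonicity gives $Q_t(1,u)\ge q_t(u)$. In both cases it suffices to bound $m_T$ from below, where $m_t=Eq_t(u)-H/2$. By symmetry, $m_t$ does not depend on $u$.

Since $g+y/H=1$, the recursion can be written as

$$q_{t+1}(u)=q_t(u)+a_t\big[1+\gamma v_t-(1+1/H)q_t(u)\big]+\sigma_t(I_{t,u}-p)A_{t,u},$$

where

$$A_{t,u}=\bar w(y-q_t(u))-w(g+\gamma v_t-q_t(u)),\qquad|A_{t,u}|\le2H.$$

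Let $Z_t=q_t(1)-q_t(2)$. The maximum of two numbers is their average plus half their distance. Hence

$$m_{t+1}=(1-2a_t/H)\,m_t+\tfrac12\gamma a_tE|Z_t|,\tag{8}$$

and in particular $m_t\ge0$. Also

$$Z_t=\sum_{s<t}\Pi_{s,t}\,\sigma_s\big[(I_{s,1}-p)A_{s,1}-(I_{s,2}-p)A_{s,2}\big],\tag{9}$$

where $\Pi_{s,t}=\prod_{s<r<t}(1-(1+1/H)a_r)$. Since $\sum_s\Pi_{s,t}a_s\le1$ and $E|I_{s,u}-p|\le2p$, equation (9) gives $E|Z_t|\le8$.

*Step 2: blocks.* Let $k=\lfloor H/12\rfloor\ge H/24$. Going backwards from $T$, cut off $2k$ consecutive blocks, each with mass in $[1,3/2]$. Let $t_*$ be the start of the earliest block. Their total mass is at most $H/4$, so $\prod_{t_*\le t<T}(1-2a_t/H)\ge1/2$.

If $m_s>H/8$ for some $s\in[t_*,T]$, then (8) gives $m_T\ge H/16$ and we are done. Assume from now on that this does not happen.

For $\kappa\ge0$ we have $-A_{s,u}\ge q_s(u)$. For $\kappa<0$ we have

$$A_{s,u}=(\bar w-w)(H-q_s(u))+w(H-\gamma v_s)\ge H-v_s,$$

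and $Ev_s\le H/2+H/8+4$ for $s\ge t_*$. In either case all the $A_{s,u}$ have the same sign, and

$$E|A_{s,u}|\ge H/4\qquad(s\ge t_*).\tag{10}$$

*Step 3: the two entries stay apart.* Join adjacent blocks to form $k$ double blocks. At least $k/2$ of these have length at most $2T/k$. Fix a time $t$ in the later block of such a double block. Let $\mathcal T$ be the part of the double block before $t$. Its mass lies in $[1,3]$, so $\Pi_{s,t}\ge e^{-7}$ for $s\in\mathcal T$.

Put

$$M=\sum_{s\in\mathcal T}(I_{s,1}-I_{s,2}),\qquad\omega=1+6\sqrt{2pT/k},$$

and let $\psi$ be $M/\omega$ clipped to $[-1,1]$. By Chebyshev's inequality, the event $G=\{|M|\le\omega-1\}$ has probability at least $17/18$.

For $s\in\mathcal T$, let $\psi^1$ and $\psi^0$ be the values of $\psi$ with $I_{s,1}$ set to 1 and to 0. Their difference is always nonnegative, and it equals $1/\omega$ on $G$. Since $A_{s,1}$ depends only on earlier rounds, (10) gives

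$$\begin{aligned}E\big[(I_{s,1}-p)|A_{s,1}|\psi\big]&=p(1-p)\,E\big[|A_{s,1}|(\psi^1-\psi^0)\big]\\&\ge\frac{p(1-p)}{\omega}\Big(\frac H4-\frac{2H}{18}\Big)\ge\frac{p(1-p)H}{8\omega}.\end{aligned}$$

The same bound holds for $-E[(I_{s,2}-p)|A_{s,2}|\psi]$. The terms of (9) before $\mathcal T$ have mean zero and are independent of $\psi$. Since all the $A_{s,u}$ share one sign,

$$E|Z_t|\ge|E[Z_t\psi]|\ge\frac{e^{-7}(1-p)}{4\omega}\sum_{s\in\mathcal T}pH\sigma_s\ge\frac{e^{-7}}{9\omega}.$$

*Step 4: the bias accumulates.* The times $t$ covered by Step 3 have total mass at least $k/2$. By (8),

$$m_T\ge\frac12\cdot\frac\gamma2\cdot\frac k2\cdot\frac{e^{-7}}{9\omega}.$$

Finally, $k\ge H/24$ and $\omega\le1+42\sqrt{wT}/H$. This proves the theorem. □

### A.5. Proof of Theorem 5 (optimal learning)

*Safe tables.* Every safe table satisfies $Q\le Q_\kappa^*$. Indeed, suppose that $m=\max(Q-Q^*_\kappa)>0$ is attained at $x$. Then $d_x(Q,j)\le d_x(Q^*_\kappa,j)-m/H$ for all $j$, and by (1) this contradicts safety.

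Let $\pi$ be greedy for a safe table $Q$, and put $V(i)=Q(i,\pi(i))$. The same argument, at a state maximizing $V-J^\pi_\kappa$, gives $V\le J_\kappa^\pi$.

Both accuracy claims therefore follow from this statement about one stage:

> If $Q_0\ge0$ is safe and $Q_0\ge Q^*_\kappa-\rho$, then with probability at least $1-\delta/R$ the output is safe and at least $Q^*_\kappa-\rho/2$.

*The estimates.* Each step raises an entry by 0 or $h$. Hence $0\le Q_{k_\ell}-Q_{k_{\ell+1}}\le2^\ell h$, and the temporal differences of these two tables differ by at most $2^\ell h$. The shifts were chosen so that

$$0\le\varsigma(z_{\ell+1}-z_\ell)\le2^{\ell+1}h,\qquad\text{and hence}\qquad0\le\varsigma(z_\ell-z_0)\le2^{\ell+1}h.\tag{11}$$

Thus $|W_\ell|\le2^{\ell+2}h\le b_\ell$ for $\ell<\Lambda$. Since $0\le Q_0\le H$, also $|W_\Lambda|\le2(H+2^\Lambda h)\le b_\Lambda$.

Conditionally on the past, Lemma 4 applies to each new estimate. A stage makes at most $n2^{\Lambda+1}\le36nH$ estimates. So with probability at least $1-\delta/R$, at all steps, pairs and levels,

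$$E_xW_\ell-4\lambda_\ell E_xW_\ell^2-\eta_\ell wh\le\hat W_\ell\le E_xW_\ell.\tag{12}$$

We work on this event. Note that $\sum_\ell W_\ell=\mathcal X^\kappa(z_0)$, where $z_0=d_x(Q_k,\cdot)-h$.

*Safety is preserved.* If $x$ is not raised, its temporal differences do not decrease. If $x$ is raised, then $d_x(Q_{k+1},\cdot)\ge z_0$, and (12) gives $E_x\mathcal X^\kappa(z_0)\ge\sum_\ell\hat W_\ell\ge0$. So every $Q_k$ is safe. In particular, $0\le Q_k\le H$.

*Progress.* Let $B$ be the table of Lemma 2 with $\theta=\rho/(4H^2)$. We prove by induction that

$$Q_k\ge B-s_k,\qquad s_k=\max\{\rho-kh,\ \rho/4\}.$$

This holds for $k=0$. For the induction step, it suffices to show that every pair with $Q_k(x)<B(x)-s_k+h$ is raised.

At such a pair, since $s_k/H\ge3h$,

$$z_0\ge d_x(B,\cdot)+s_k/H-2h\ge d_x(B,\cdot)+h.$$

Also $|z_0|\le2H$, so Lemma 2 applies to $z_0$. Put

$$\mu=E_x\mathcal X^\kappa(z_0),\qquad\Delta=\mathcal X^\kappa(z_0)-\mathcal X^\kappa(z_0-h)\in[0,2h].$$

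By (6), $wh\le E_x\Delta\le\mu$. Therefore $E_x\Delta^2\le2h\mu$.

The function $\mathcal X^\kappa$ is concave if $\varsigma=1$ and convex if $\varsigma=-1$. In both cases, comparing secant slopes gives

$$|\mathcal X^\kappa(z_0+\varsigma r)-\mathcal X^\kappa(z_0)|\le r\Delta/h\qquad(r\ge h).$$

By (11), both $z_\ell$ and $z_{\ell+1}$ lie between $z_0$ and $z_0+\varsigma2^{\ell+2}h$. Similarly, $z_\Lambda$ lies between $z_0$ and $z_0+\varsigma2^{\Lambda+1}h$. Hence

$$|W_\ell|\le2^{\ell+2}\Delta\quad(\ell<\Lambda),\qquad|W_\Lambda-\mathcal X^\kappa(z_0)|\le2^{\Lambda+1}\Delta.$$

It follows that $E_xW_\ell^2\le32\cdot4^\ell h\mu$ for $\ell<\Lambda$. Using (6) again, $E_xW_\Lambda^2\le14\mu/\theta+16\cdot4^\Lambda h\mu$. So $E_xW_\ell^2\le b_\ell\mu$ at every level.

Inserting this in (12) gives

$$\sum_\ell\hat W_\ell\ge\mu\Big(1-2\sum_\ell\eta_\ell\Big)\ge\mu\Big(1-\frac{\pi^2}{12}\Big)>0.$$

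Thus $x$ is raised, and the induction is complete. Since $2^\Lambda h\ge3\rho/4$, the output is at least $B-\rho/4\ge Q^*_\kappa-\rho/2$.

*The sample count.* Level $\ell$ is estimated $2^{\Lambda-\ell}$ times in a stage. The number of samples per pair in that stage is

$$\sum_\ell2^{\Lambda-\ell}N_\ell=O\left(\frac Lw\Big(\frac{H^3}{\rho^2}+4^\Lambda\sum_{m\ge0}(m+1)^42^{-m}\Big)\right)=O\left(\frac Lw\Big(\frac{H^3}{\rho^2}+H^2\Big)\right).$$

The values of $\rho$ halve from stage to stage and all exceed $\varepsilon$. Summing over the $R$ stages gives the stated bound. □

### A.6. Proof of Theorem 6 (minimax lower bound)

Let $\eta=27\varepsilon/H\le1/2$. Take $\lfloor(n-1)/2\rfloor$ copies of state 1 of Example 1, sharing one absorbing state. In the base MDP, each copy has a first action of type $1+\eta$ and a second action of type 1. For each copy, define an alternative MDP in which only that copy's second action is changed, to type $1+2\eta$.

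The value in Example 1 is monotone in the type, with slope at least $H/9$ in absolute value on $[1,2]$. At the changed copy, the two MDPs therefore have different optimal actions. The wrong action loses at least $3\varepsilon$, and the optimal values differ by at least $3\varepsilon$.

Either kind of output thus defines an event with probability at least $3/4$ in the base MDP and at most $1/4$ in the alternative.

Let $p=p(1)$ and $p'=p(1+2\eta)$. By (5), $p\le p'\le(1+2\eta)p\le1/2$. The Bernoulli relative entropy satisfies

$$\mathrm{kl}(p,p')\le\frac{(p'-p)^2}{p'(1-p')}\le8\eta^2p\le\frac{8\eta^2w}{H}.$$

Let $N$ count the samples of the changed action, and let $P$ and $P'$ be the laws under the base and alternative MDPs. The change-of-measure inequality for adaptive sampling (Kaufmann, Cappé, & Garivier, 2016, Lemma 1) states that

$$E_P[N]\,\mathrm{kl}(p,p')\ge\mathrm{kl}\big(P(\mathcal E),P'(\mathcal E)\big)$$

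for every event $\mathcal E$ determined when the algorithm stops. Since $\mathrm{kl}(3/4,1/4)\ge1/2$,

$$E_P[N]\ge\frac{H}{16\eta^2w}=\frac{H^3}{11664\,w\varepsilon^2}.$$

Summing over the copies, all in the base MDP, proves the theorem. □
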